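# Multi-target Masking in Binary Integration for MIMO-FMCW Radar with Random Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary integration declares a range bin occupied when a fraction $q$ of its samples cross a threshold. It has recently been adopted as the first stage of compressive multiple-input multiple-output (MIMO) frequency-modulated continuous wave (FMCW) radar, whose second stage separates the targets that share a bin. These targets, however, interfere in every sample. In this paper, we ask how well they can hide one another from the vote. For $K$ targets of comparable strength at distinct grid angles, we prove that the worst-case signal-to-noise ratio required per target is $K^{(q-p_0)/(1-q)}$, up to logarithmic factors, where $p_0$ is the false-alarm probability of one vote. A uniformly random array attains this order, and no array geometry improves on it. The exponent is unchanged for separated off-grid targets, and a polynomial loss persists when all gains have the same magnitude. We also show that, at fixed signal-to-noise ratio, the best detector needs on the order of $\ln K/\ln\ln K$ array channels. The main step is a sharp estimate of the size of the set on which an exponential sum with comparable coefficients can be small.

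**Index Terms.** Binary integration, FMCW radar, MIMO radar, random arrays, small values of exponential sums.

## I. Introduction

A MIMO-FMCW radar can localize targets in two stages. It first finds the occupied range bins and then estimates velocities and angles within each of them. Rai, Singh and Chattopadhyay [1], following [2], developed such a receiver for random sparse arrays and randomly transmitted chirps. Their first stage thresholds every chirp and channel separately and takes a vote. Their recovery guarantees concern the second stage and allow $K$ targets per bin.

Those guarantees are useful only if the bin wins the vote. Additional targets increase the mean received power, which suggests that they help. A vote, however, responds to a quantile of the power. This raises the question studied here: *can targets that are individually detectable, and resolvable in angle, hide one another from binary integration, and by how much?*

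### A. Prior Arts

Binary integration has been analyzed for steady targets [3] and for prescribed fluctuation laws [4], [5]. The theory of random MIMO arrays [6], [7] addresses recovery from complex samples. Neither line of work determines the least favorable fluctuation law that $K$ point targets can produce.

That problem concerns small values of exponential sums. Nazarov's inequality [8] applies to arbitrary measurable sets, but its loss is exponential in $K$. For bounded coefficients with a unit constant term, Borwein and Erdélyi [9] bound the maximum on an *arc* from below independently of $K$; see [10] for real frequencies. The antenna positions that lose the vote need not form an arc. We show that the loss on general sets is polynomial, and we find its exponent.

Several ingredients are classical. Our positive results rest on Jensen's inequality. Analytic polynomials with small coefficients that approximate a constant in measure occur in Menshov-type representation theory [11]. Quadratic phases are a standard device for flattening spectra [12], and small phase perturbations are used for antenna nulling [13]. To the best of our knowledge, the construction that matches Jensen's inequality and the resulting detection thresholds are new.

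### B. Our contributions

**1) Sharp fading law:** Suppose that $K$ targets have amplitudes in $[1,D]$, for a fixed $D>1$. The largest fraction of antenna positions at which their total return can have power below $K^{-t}$ tends to $1/(1+t)$. In particular, the median power can be $K^{-1+o(1)}$, although the mean is at least $K$.

**2) Cost of binary integration:** We determine the worst-case signal-to-noise ratio (SNR) up to logarithmic factors, jointly in $K$ and $D$. The converse holds for every array geometry. The exponent also holds off the grid.

**3) Equal gain magnitudes:** For the unit-modulus gains simulated in [1], a suitable choice of phases already causes a polynomial loss.

**4) Arbitrary detectors:** At fixed SNR, the threshold number of channels is of order $\ln K/\ln\ln K$. Energy detection attains it.

Section II gives the model. Section III states the fading results, and Section IV derives their consequences for detection. Section V concludes, and the appendices contain the proofs.

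We write $j=\sqrt{-1}$ and $L=\ln K$. The length of a set $F$ is $|F|$. The symbols $C$ and $c$ denote positive absolute constants, and $C_r$ may depend on $r$.

## II. System Model

Consider $N_T$ transmitters, $N_R$ receivers and $P$ chirps. There are $V=N_TN_R$ channels and $M=PV$ samples per range bin. After range focusing, the samples of one bin are [1, Sec. III-B]

$$
Y_{n,m,p}=\sqrt{\rho}\,f_p(\alpha_n+\beta_m)+W_{n,m,p},\qquad
f_p(\xi)=\sum_k a_k\,e^{j2\pi\Omega_D^k\zeta_p}\,e^{j2\pi\Omega_\theta^k\xi}. \tag{1}
$$

The noise samples are i.i.d. $\mathcal{CN}(0,1)$, so $\rho$ is the per-sample SNR of a unit-gain target. The chirp indices $\zeta_p$ are arbitrary and fixed.

Unless stated otherwise, we use the design of [1, Proposition 5]. The positions $\alpha_n,\beta_m$ are i.i.d. $\mathcal U[-1/2,1/2]$, and the angular grid has unit spacing in the spatial frequency $\Omega_\theta$. The aperture is assumed large enough for this grid to contain $K$ points. We write $\xi=\alpha_1+\beta_1$.

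Let $\mathcal S(K,D)$ consist of the nonempty scenes with at most $K$ targets, at distinct grid angles, such that $1\le|a_k|\le D$. Phases and velocities are unrestricted. Put

$$E=D^2K.$$

For these scenes, $|f_p|$ has period one, and $\xi$ is uniform modulo one.

**Binary integration:** A sample votes if $|Y_{n,m,p}|^2>T$. Noise alone votes with probability $p_0=e^{-T}$. The bin is declared occupied if the fraction $\hat v$ of votes is at least $q$, where $p_0<q<1$. Define

$$
\kappa=\frac{q-p_0}{1-q},\qquad q_0=\frac{q-p_0}{1-p_0}=\frac{\kappa}{1+\kappa},\qquad
h(y)=\frac{\mathbb P(|\sqrt y+W|^2>T)-p_0}{1-p_0}.
$$

By monotonicity of the Marcum $Q$-function, $h$ increases from $0$ to $1$. The mean vote is

$$
v=\mathbb E[\hat v]=p_0+(1-p_0)\bar h,\qquad
\bar h=\frac1P\sum_{p=1}^P\mathbb E\big[h(\rho|f_p(\xi)|^2)\big]. \tag{2}
$$

Thus $v\ge q$ if and only if $\bar h\ge q_0$.

**Lemma 1.** *The $V$ residues $\alpha_n+\beta_m \bmod 1$ are pairwise independent. For every scene in $\mathcal S(K,D)$ and every $\delta>0$,*

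$$\mathbb P(|\hat v-v|\ge\delta)\le\frac1{4V\delta^2}.$$

*Proof.* Given two distinct channels, the first contains an antenna that the second does not. Conditioning on all other antennas leaves the first residue uniform and fixes the second. Hence $\hat v$ is an average of $V$ pairwise independent variables in $[0,1]$, and Chebyshev's inequality applies. ∎

The mean vote therefore decides the outcome for a large array. We define the *critical SNR* as

$$
\rho^*(K,D)=\inf\{\rho:\ v\ge q\text{ for every scene in }\mathcal S(K,D)\}.
$$

## III. Fading of a Target Cluster

We first bound how often the noiseless return can be small.

**Theorem 1 (Limit on fading).** *For every scene in $\mathcal S(K,D)$, every chirp $p$ and $0<s<1$,*

$$
\mathbb P\big(|f_p(\xi)|^2>s\big)\ \ge\ \frac{\ln(1/s)-1}{\ln(E/s)}. \tag{3}
$$

*Proof.* See Appendix A.

The proof uses only the arithmetic and geometric means of the power. Our main construction shows that the constraints on the individual gains give essentially nothing more.

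**Theorem 2 (Masking scenes).** *Fix $B\ge1$. For all sufficiently large $K$, all $1+1/L\le D\le K^B$ and all $K^{-B}\le s\le1$, there are real gains $a_0,\dots,a_{K-1}\in[1,D]$ such that $f(\xi)=\sum_n a_ne^{j2\pi n\xi}$ satisfies*

$$
\mathbb P\big(|f(\xi)|^2>s\big)\ \le\ \frac{\ln(1/s)+9}{\ln(E/s)-22\ln L}. \tag{4}
$$

*Proof.* See Appendix B.

For fixed $D>1$ and $s=K^{-t}$, both (3) and (4) tend to $t/(1+t)$. This is the fading law announced in Section I.

**Remark 1 (Structure of the scene).** The targets in Theorem 2 are stationary, in phase and in adjacent angular cells. Their amplitudes can agree to within a factor $1+1/\ln K$. The scene is thus an almost uniform wall. Its small amplitude ripple cancels the wall's sidelobes on a finely divided set of positions. The ripple does not depend on the realized antenna positions.

Masking also occurs without any amplitude ripple.

**Theorem 3 (Equal gain magnitudes).** *Fix $0<\epsilon<1$, and put $m=\lceil\log_2(4/\epsilon)\rceil$ and $t_\epsilon=\epsilon/(10m^2)$. For all sufficiently large $K$, some stationary scene in $\mathcal S(K,1)$ satisfies*

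$$\mathbb P\big(|f(\xi)|^2>K^{-t_\epsilon}\big)\le\epsilon.$$

*Proof.* See Appendix C.

## IV. Detection Guarantees

Below, *any array geometry* means any deterministic or random placement of the antennas, chosen without knowledge of the scene.

### A. Binary integration

**Theorem 4 (Critical SNR).** *Fix $q$ and $T$, and let $b=9+44T$.*

**1)** *For all $K\ge1$ and $D\ge1$,*

$$\rho^*(K,D)\le b^{1+\kappa}(D^2K)^\kappa. \tag{5}$$

**2)** *Fix $B\ge1$. For all sufficiently large $K$ and $1+1/L\le D\le K^B$,*

$$\rho^*(K,D)\ge\frac{(D^2K)^\kappa}{(\ln K)^{2+22\kappa}}. \tag{6}$$

**3)** *For all sufficiently large $K$, we have $\rho^*(K,1)\ge(q_0/4)K^{t_\epsilon}$, where $\epsilon=q_0/2$.*

**4)** *Fix $D>1$ and $t>0$, and set $\rho=K^t$. Then*

$$\lim_{K\to\infty}\ \inf_{\mathcal S(K,D)}v=\frac{p_0+t}{1+t}. \tag{7}$$

*Parts 2 and 3 hold for any array geometry.*

*Proof.* See Appendix D.

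**Remark 2 (More antennas do not help).** The limit in (7) equals $q$ exactly when $t=\kappa$. By Lemma 1, for $t>\kappa$ every scene is missed with probability $O(1/V)$. For $t<\kappa$, some scene is *detected* with probability only $O(1/V)$. The implied constants are uniform over large $K$. In the second case, every target has SNR tending to infinity, yet enlarging the array drives the detection probability to zero.

### B. Off-grid targets

For $0<\Delta\le1$, define $\rho^*_\Delta(K,D)$ as before, but allow arbitrary real spatial frequencies with mutual distances at least $\Delta$. This includes oversampled grids. The mean vote still governs large arrays. Indeed, channels without a common antenna are independent, so $\operatorname{Var}(\hat v)\le(1/N_T+1/N_R)/4$.

**Theorem 5 (Off-grid exponent).** *Fix $q$, $T$, $D>1$ and $0<\Delta\le1$. Let the transmitter and receiver positions be drawn from any fixed distributions for which $\xi$ has a density. Then*

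$$\rho^*_\Delta(K,D)=K^{\kappa+o(1)}.$$

*Proof.* See Appendix E.

### C. Arbitrary detectors

A masking scene is strong at the positions where it does not cancel. A detector that keeps amplitudes can use these positions, provided that the array samples some of them.

**Theorem 6 (Number of channels).** *Fix $\rho>0$, $P\ge1$ and $D>1$. Let $K\to\infty$, with $V$ depending on $K$.*

**1)** *Suppose that $V\ln V/\ln K\to\infty$. For the random array, consider the test*

$$\sum_{n,m,p}|Y_{n,m,p}|^2>M+M^{2/3}.$$

*Its false-alarm and miss probabilities tend to zero, uniformly over $\mathcal S(K,D)$.*

**2)** *Suppose that $V\ln V/\ln K\to0$. For any array geometry, there are scenes in $\mathcal S(K,D)$ for which every detector's detection probability exceeds its false-alarm probability by at most $o(1)$.*

*Proof.* See Appendix F.

Part 2 applies in particular to single-channel range detection, such as the Range-OMP method of [1].

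### D. Practical example

For small $p_0$, a majority vote has $\kappa\approx1$. The one-third rule simulated in [1] has $\kappa\approx1/2$. Asymptotically, these rules cost about 10 dB and 5 dB, respectively, per tenfold increase in $K$.

The loss can be removed by moving $q$ towards $p_0$. For $E\ge3$, choose

$$q=p_0+\frac{1-p_0}{1+\ln E}.$$

Then $\kappa=1/\ln E$, and (5) gives $\rho^*\le eb^2$, independently of $K$. By Hoeffding's inequality, the false-alarm probability is at most $\exp(-2M(q-p_0)^2)$. This is small once $M\gg\ln^2E$.

**Remark 3 (Role of the assumptions).** Distinct angles are needed for (5). Four unit-gain targets at one angle, with Doppler frequencies spaced by $1/4$, cancel on three of every four chirp slots. If chirps are drawn uniformly from the 32 slots used in [1], then $\bar h\le1/4$ at every SNR. The mean vote stays below $1/3$ whenever $p_0<1/9$.

The array also matters. Take a uniform virtual array at $\xi=i/G$, $0\le i<G$, with $K$ dividing $G$. Then $K$ unit-gain targets with spatial frequencies spaced by $G/K$ cancel on all but a fraction $1/K$ of the elements. For $K>1/q_0$, this array has infinite critical SNR, whereas the random array obeys (5).

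## V. Summary

Targets in a common range bin can mask one another from binary integration, even when they are resolvable and almost equally strong. The worst-case SNR grows with exponent $(q-p_0)/(1-q)$, both on and off the grid. On the grid, the random array of [1] is optimal up to logarithmic factors. Energy detection avoids the loss once the number of channels is large compared with $\ln K/\ln\ln K$.

The converse results are asymptotic and concern specially arranged scenes. They do not predict losses for a few targets with independent random phases. We have not optimized the power of $\ln K$ in (6). For exactly equal magnitudes, we have proved polynomial growth but have not determined its exponent.

## Appendix A: Proof of Theorem 1

**Lemma 2.** *Let $Z\ge0$ satisfy $\mathbb E[\ln Z]\ge\ln g$ and $\mathbb E[Z]\le R$, where $g>0$ and $R>1$. Let $\psi$ take values in $[0,1]$ and satisfy $(1-\psi(y))\ln y\le c_0$ for all $y>0$. Then*

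$$\mathbb E[\psi(Z)]\ge\frac{\ln g-c_0-1}{\ln R}.$$

*Proof.* Since $\ln y\le\ln R+y/R$,

$$\ln y=\psi(y)\ln y+(1-\psi(y))\ln y\le\psi(y)\ln R+y/R+c_0.$$

Substitute $y=Z$ and take expectations. ∎

After its lowest spatial frequency is factored out, $f_p$ is a polynomial in $e^{j2\pi\xi}$ whose constant term has modulus at least one. Jensen's formula and Parseval's identity give

$$\mathbb E[\ln|f_p(\xi)|^2]\ge0,\qquad\mathbb E[|f_p(\xi)|^2]\le E. \tag{8}$$

Apply Lemma 2 with $Z=|f_p(\xi)|^2/s$, $\psi=\mathbf 1_{(1,\infty)}$, $c_0=0$, $g=1/s$ and $R=E/s$. ∎

## Appendix B: Proof of Theorem 2

Here and in Appendix C, $x=2\pi\xi$ is uniform modulo $2\pi$. Put $z=e^{jx}$. The return of a uniform wall is

$$S_K(x)=\sum_{n=0}^{K-1}z^n=\frac1{1-z}+z^{K-1}\overline{\left(\frac1{1-z}\right)}. \tag{9}$$

We replace the numerators $1$ in (9) by a function that is small on a large set and has constant term $1$. Evaluating this function along a chirp spreads its remaining terms over many targets, so that each gain changes only slightly.

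### A. Preliminaries

Let $\mathcal I=\{n\in\mathbb Z:\sqrt K\le n\le K-1-\sqrt K\}$.

**Lemma 3.** *Fix $B\ge1$. Let $K$ be sufficiently large, $K^{-B}\le\eta\le1$ and $K^{1/5}\le\Lambda\le K^B$. There exist $U(x)=\sum_{n\in\mathcal I}u_ne^{jnx}$ and a union $F\subset[L^{-2},\pi)$ of at most $K/L$ intervals such that:*

**(a)** $|u_n|\le C\Lambda L^9K^{-1/2}$ *for all $n$.*

**(b)** $|S_K(x)+U(x)|\le\eta/2$ *and* $|U(-x)|\le\eta/2$ *for all $x\in F$.*

**(c)** $|F|/\pi\ge1-\ln(40/\eta)/\ln(\Lambda/\eta)$.

*Proof.* Let $k_0=\lceil2\log_2L\rceil$. For $1\le k\le k_0$, define

$$
I_k=[2^{-k}\pi,\,2^{1-k}\pi],\qquad\eta_k=2^{-k}\eta/8,\qquad q_k=\frac{\ln(1/\eta_k)}{\ln(\Lambda/\eta_k)}.
$$

On $I_k$, we have $x\ge L^{-2}$ and $|1-z|\ge2^{1-k}$. Also, $\ln(\Lambda/\eta_k)\le(2B+1)L$ for large $K$.

*Step 1: polynomials that are small on an arc.* Let $O_k$ be the outer function on the unit disc [14, Ch. II] with boundary modulus $\Lambda$ on an arc of normalized length $q_k$ and $\eta_k$ elsewhere. Thus $\ln|O_k|$ is the Poisson integral of the logarithm of these boundary values. We have $|O_k|\le\Lambda$, and we may normalize

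$$O_k(0)=\Lambda^{q_k}\eta_k^{1-q_k}=1.$$

Let $\Gamma_k$ be the arc of points at angular distance at least $L^{-2}$ from the first arc. Its normalized length is at least $1-q_k-L^{-2}$.

Set $\varrho=1-L^{-4}$. The Poisson kernel at radius $\varrho$ and angular distance $\vartheta$ is at most $CL^{-4}/\vartheta^2$. Hence, for $w\in\Gamma_k$, the first arc has harmonic measure at most $CL^{-2}$ at $\varrho w$. It follows that

$$|O_k(\varrho w)|\le\eta_k(\Lambda/\eta_k)^{CL^{-2}}\le2\eta_k.$$

Let $G_k(w)=1+\sum_{i=1}^dg_{k,i}w^i$ be the Taylor polynomial of $O_k(\varrho w)$ of degree $d=\lceil L^6\rceil$. Cauchy's estimate bounds the $i$-th Taylor coefficient by $\Lambda\varrho^i$. The discarded tail is therefore at most $\Lambda L^4e^{-L^2}\le\eta_k$. Consequently,

$$\sum_{i=1}^d|g_{k,i}|\le\Lambda L^4,\qquad|G_k|\le3\eta_k\ \text{ on }\Gamma_k. \tag{10}$$

*Step 2: chirp substitution.* Choose a smooth cutoff $\chi_k$ supported in the interior of $I_k$. Let it rise from $0$ to $1$, equal $1$ on an interval $I_k'$ of length $(1-L^{-2})|I_k|$, and fall back to $0$. Rescaling a fixed transition function gives $|\chi_k^{(r)}|\le C_rL^{4r}$. Then $\omega_k=\chi_k/(1-z)$ satisfies

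$$\|\omega_k'\|_1\le C2^k,\qquad|\omega_k^{(r)}|\le C_rL^{4r+2}. \tag{11}$$

Set $\gamma=K/(20d)$, and define on $[-\pi,\pi]$

$$
H(x)=\sum_{k=1}^{k_0}\omega_k(x)\big(G_k(e^{j\gamma x^2})-1\big),\qquad
\widetilde U(x)=H(x)+z^{K-1}\overline{H(x)}.
$$

Let $F$ be the union of the sets $F_k=\{x\in I_k':e^{j\gamma x^2}\in\Gamma_k\}$. For $x\in F_k$, (9) and (10) give

$$
|S_K(x)+\widetilde U(x)|\le\frac{2|G_k(e^{j\gamma x^2})|}{|1-z|}\le\frac{3\eta}8,\qquad\widetilde U(-x)=0. \tag{12}
$$

*Step 3: size of the coefficients.* The Fourier coefficients of $H$ are

$$
\hat H(n)=\frac1{2\pi}\sum_{k=1}^{k_0}\sum_{i=1}^dg_{k,i}\int\omega_k(x)e^{j\varphi(x)}dx,\qquad\varphi(x)=i\gamma x^2-nx,
$$

where $i$ is the integer summation index. Van der Corput's lemma [15, Ch. VIII, §1] states that

$$\left|\int\omega e^{j\varphi}\right|\le C\lambda^{-1/2}\|\omega'\|_1$$

when $\omega$ is smooth and compactly supported and $|\varphi''|\ge\lambda$. Here $\varphi''\ge2\gamma$. By (10) and (11),

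$$|\hat H(n)|\le C\gamma^{-1/2}\Lambda L^4\sum_{k\le k_0}2^k\le C\Lambda L^9K^{-1/2}. \tag{13}$$

*Step 4: truncation.* On the support of $\omega_k$,

$$\frac K{11L^8}\le2i\gamma x\le\frac{\pi K}{10}.$$

For $n\notin\mathcal I$, this yields $|\varphi'|\ge c(K+|n|)L^{-8}$ and $|\varphi''/\varphi'|\le CL^8$.

Integrate by parts $r$ times. Since $\varphi'''=0$, the new amplitude is a linear combination, with coefficients depending only on $r$, of the terms

$$\omega_k^{(r-l)}\,(\varphi'')^l\,(\varphi')^{-r-l},\qquad0\le l\le r.$$

Each term is at most $C_rL^{16r+2}(K+|n|)^{-r}$ in modulus. Fixing an integer $r>2B+2$, we obtain

$$\sum_{n\notin\mathcal I}|\hat H(n)|\le C_r\Lambda L^{16r+7}K^{1-r}\le\eta/16.$$

The coefficients of $\widetilde U$ are $u_n=\hat H(n)+\overline{\hat H(K-1-n)}$, and $\mathcal I$ is invariant under $n\mapsto K-1-n$. Let $U$ retain the coefficients indexed by $\mathcal I$. Then $\|U-\widetilde U\|_\infty\le\eta/8$. Parts (a) and (b) now follow from (13) and (12).

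*Step 5: size of $F$.* The chirp $e^{j\gamma x^2}$ makes $\gamma\pi/2$ turns on $[0,\pi]$. Hence $F$ consists of at most $\gamma\pi/2+2k_0\le K/L$ intervals.

To estimate $|F_k|$, substitute $y=\gamma x^2$. The periodic function $\mathbf 1_{\Gamma_k}(e^{jy})$, minus its mean, has a primitive bounded by $2\pi$. The weight $dx/dy$ is monotone and at most $L^2/(2\gamma)$. Integration by parts gives

$$|F_k|\ge(1-q_k-L^{-2})|I_k'|-CL^8/K.$$

Now use $q_k\le(\ln(8/\eta)+k\ln2)/\ln(\Lambda/\eta)$ and $\sum_{k\ge1}k2^{-k}=2$ to get

$$
1-\frac{|F|}\pi\le\sum_{k\le k_0}2^{-k}q_k+4L^{-2}\le\frac{\ln(32/\eta)}{\ln(\Lambda/\eta)}+4L^{-2}.
$$

Since $\ln(\Lambda/\eta)\le2BL$, this implies (c) for large $K$. ∎

### B. Proof of the theorem

Apply Lemma 3, with $B+1$ in place of $B$, to

$$\eta=\sqrt s/2,\qquad\Lambda=D\sqrt K\,L^{-11}.$$

Because $D-1\ge D/(L+1)$, part (a) gives $|u_n|\le CDL^{-2}\le(D-1)/4$ for large $K$.

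Choose a smooth $\phi:\mathbb R\to[0,1]$, supported in $[0,K-1]$ and equal to $1$ on $\mathcal I$, with $|\phi^{(r)}|\le C_rK^{-r/2}$. Taking $u_n=0$ outside $\mathcal I$, set

$$a_n=1+\frac{D-1}2\,\phi(n)+2\operatorname{Re}u_n,\qquad0\le n<K.$$

These gains lie in $[1,D]$. With $\Phi(x)=\sum_n\phi(n)z^n$, their return is

$$S_K(x)+U(x)+\overline{U(-x)}+\frac{D-1}2\Phi(x). \tag{14}$$

The coefficients of $(1-z)^r\Phi$ are $r$-th differences of $\phi$. Hence $|\Phi(x)|\le C_rL^{2r}K^{1-r/2}$ on $F$. Taking $r$ large in terms of $B$ makes the last term of (14) at most $\eta$ in modulus.

By part (b), the return has modulus at most $2\eta=\sqrt s$ on $F$. Since the gains are real, the same holds on $-F$. Part (c) gives

$$
\mathbb P(|f|^2>s)\le\frac{\ln(40/\eta)}{\ln(\Lambda/\eta)}=\frac{\ln(6400/s)}{\ln(4E/s)-22\ln L}.
$$

This proves (4), because $\ln6400<9$. ∎

## Appendix C: Proof of Theorem 3

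Put $J=\lfloor K^{1/m}\rfloor$, $L_J=\ln J$ and $\delta=\epsilon/(10m)<1/10$. Apply Lemma 3 with $J$ in place of $K$, $\Lambda=J^{1/5}$ and $\eta=J^{-\delta}$. For large $J$, part (c) gives $|F|/\pi\ge1-5\delta$.

Set $\psi_n=2\operatorname{Im}u_n$, so that $|\psi_n|\le CL_J^9J^{-3/10}$. Write

$$g(x)=\sum_{n=0}^{J-1}e^{j\psi_n}e^{jnx}=S_J(x)+U(x)-\overline{U(-x)}+R(x).$$

The coefficients of $R$ have modulus at most $\psi_n^2/2$. By Parseval's identity and Markov's inequality,

$$\mathbb P(|R(x)|>\eta)\le CL_J^{36}J^{2\delta-1/5}=o(1).$$

On $\pm F$, we have $|S_J|\le\pi L_J^2$. Outside the exceptional set $\{|R|>\eta\}$, part (b) therefore gives

$$|g|\le2\eta\ \text{ on }F,\qquad|g|\le2|S_J|+2\eta\le7L_J^2\ \text{ on }-F. \tag{15}$$

To obtain cancellation on more than half of the circle, take the return

$$\prod_{i=0}^{m-1}g(J^ix).$$

By uniqueness of base-$J$ expansions, it has $J^m\le K$ consecutive coefficients, all of modulus one.

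The factors are nearly independent. Let $A$ be a union of at most $N$ arcs, and let $A'$ be measurable. Dividing the circle into $J$ equal arcs, at most $2N$ of which contain an endpoint of $A$, shows that

$$\big|\mathbb P(x\in A,\ Jx\in A')-\mathbb P(A)\mathbb P(A')\big|\le2N/J.$$

By induction, for any $A_0,\dots,A_{m-1}\in\{F,-F\}$,

$$\mathbb P(J^ix\in A_i\text{ for all }i)=\big(|F|/2\pi\big)^m+O(m/L_J).$$

Sum over the $2^m-1$ choices that contain $F$ at least once, and discard the $m$ exceptional sets. The resulting event has probability at least

$$(1-2^{-m})(1-5\delta)^m-o(1)\ge1-3\epsilon/4-o(1).$$

On this event, (15) bounds the power by $4J^{-2\delta}(7L_J^2)^{2m-2}$. For large $K$, this is at most $K^{-\delta/m}=K^{-t_\epsilon}$. ∎

## Appendix D: Proof of Theorem 4

### A. Preliminaries

Comparing the Gaussian densities of $\sqrt y+W$ and $W$ gives

$$1-h(y)=e^{-y}\,\mathbb E\big[e^{2\sqrt y\operatorname{Re}W}\ \big|\ |W|^2\le T\big].$$

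The conditional expectation is at least $1$ by symmetry and convexity, and it is at most $e^{2\sqrt{yT}}$. In particular, $1-h(y)\le e^{-y/2}$ for $y\ge16T$. Since $e^{-y/2}\ln y\le1$, it follows that

$$h(y)\le y,\qquad(1-h(y))\ln y\le\ln(3+16T)\le\ln b-1. \tag{16}$$

### B. Proof of the theorem

*Part 1.* For $\rho\ge b$, apply Lemma 2 to $Z=\rho|f_p(\xi)|^2$, using (8) and (16). Every scene satisfies

$$\bar h\ge\frac{\ln(\rho/b)}{\ln(\rho E)}. \tag{17}$$

The right side is at least $q_0$ when $\rho\ge b^{1+\kappa}E^\kappa$.

*Part 2.* For a stationary scene, (16) gives

$$\bar h\le\rho s+\mathbb P(|f|^2>s). \tag{18}$$

Suppose that $\rho\ge1$ is at most a fixed power of $K$. Theorem 2, with $s=1/(\rho L)$ and a suitably enlarged $B$, provides a scene with

$$\bar h\le\frac1L+\frac{\ln\rho+\ln L+9}{\ln(\rho E)-21\ln L}. \tag{19}$$

Take $\rho=E^\kappa L^{-2-22\kappa}$, and call the last denominator $Q$. Substitution shows that its numerator equals $q_0Q-(1-q_0)\ln L+9$. Also, $0<Q\le(1+\kappa)(2B+1)L$. Hence $\bar h\le q_0-1/L$ for large $K$. Since $\bar h$ increases with $\rho$, this proves (6).

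*Part 3.* Use Theorem 3 in (18), with $\epsilon=q_0/2$, $s=K^{-t_\epsilon}$ and $\rho=(q_0/4)K^{t_\epsilon}$. This gives $\bar h\le3q_0/4$.

*Part 4.* For $\rho=K^t$, the right sides of (17) and (19) both tend to $t/(1+t)$. Substitute this limit in (2).

*Other geometries.* Replace $a_n$ by $a_ne^{j2\pi n\sigma}$, with $\sigma$ uniform on $[0,1]$. This replaces $f(\xi)$ by $f(\xi+\sigma)$ and preserves all gain magnitudes. For any channel position, $\xi+\sigma$ is uniform modulo one. The mean vote of any geometry, averaged over $\sigma$, therefore equals the mean vote computed above. Some value of $\sigma$ gives at most this average. ∎

## Appendix E: Proof of Theorem 5

Grid scenes are $\Delta$-separated, so the lower bound follows from (6).

For the upper bound, fix a chirp and factor out the lowest spatial frequency. The return then extends to

$$f(w)=\sum_kc_ke^{j2\pi\Omega_kw},\qquad\Omega_1=0,\quad\Omega_{k+1}-\Omega_k\ge\Delta,\quad1\le|c_k|\le D.$$

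In the upper half-plane,

$$|f(w)-c_1|\le\frac D{e^{2\pi\Delta\operatorname{Im}w}-1}.$$

Hence these functions, over all $K$, form a normal family with no identically zero limit.

Fix $0<\epsilon<1$, and let $\Theta$ be an independent standard Cauchy variable. Since $\xi$ has a density, there is $y>0$ such that the laws of $\xi$ and $\xi+y\Theta$ are within $\epsilon$ in total variation.

There is also $g>0$ such that every member of the family satisfies

$$\mathbb P\big(|f(\xi+jy)|^2<g\big)\le\epsilon. \tag{20}$$

Otherwise, choose a violating function for each $g=1/i$ and pass to a locally uniformly convergent subsequence. The points lying in infinitely many of the exceptional sets have probability at least $\epsilon$. The limit function would thus vanish on a set of positive length in the line $\operatorname{Im}w=y$, which is impossible.

Each $f$ is bounded and analytic in the upper half-plane. The Poisson–Jensen inequality and the Cauchy characteristic function give, for real $x$,

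$$\mathbb E[\ln|f(x+y\Theta)|^2]\ge\ln|f(x+jy)|^2,$$

$$\mathbb E[|f(x+y\Theta)|^2]\le D^2\sum_{k,l}e^{-2\pi y|\Omega_k-\Omega_l|}\le E\coth(\pi y\Delta).$$

Apply Lemma 2 and (16) conditionally on $\xi$, outside the event in (20). For large $\rho$, this yields

$$\bar h\ge(1-\epsilon)\frac{\ln(\rho g/b)}{\ln\big(\rho E\coth(\pi y\Delta)\big)}-\epsilon,$$

uniformly over scenes. For $\rho=K^t$, the right side tends to $(1-\epsilon)t/(1+t)-\epsilon$. If $t>\kappa$, this exceeds $q_0$ for small enough $\epsilon$. ∎

## Appendix F: Proof of Theorem 6

*Part 1.* The hypothesis implies $V\to\infty$. Put $\theta=V^{-1/4}$ and $\ell=\ln(E/\theta)$. The tangents to the logarithm at $\theta$ and at $E$ give

$$\ln y\le\ln\theta+\min(y/\theta,\ell)-1+y/E.$$

Define

$$X_{n,m}=\frac1P\sum_p\min\big(|f_p(\alpha_n+\beta_m)|^2/\theta,\ \ell\big).$$

By (8), these variables have a common mean $\mu\ge\ln(1/\theta)$. They are pairwise independent by Lemma 1, and each has variance at most $\ell\mu$. Their average is therefore below $\mu/2$ with probability at most

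$$\frac{4\ell}{V\mu}\le\frac4V+\frac{16\ln E}{V\ln V}=o(1).$$

Outside this event, the signal energy satisfies, for large $V$,

$$\Sigma=\rho\sum_{n,m,p}|f_p(\alpha_n+\beta_m)|^2\ge\tfrac12\rho M\theta\ln(1/\theta)\ge2M^{2/3}.$$

Given the array, the test statistic has mean $M+\Sigma$ and variance $M+2\Sigma$. Chebyshev's inequality bounds the conditional miss probability by $4(M+2\Sigma)/\Sigma^2=o(1)$. It bounds the false-alarm probability by $M^{-1/3}$.

*Part 2.* The hypothesis implies that $\delta=V\ln(2V)/L\to0$. Put $s=(2V)^{-1/\sqrt\delta}$. Then $Vs\to0$ and $V\ln(1/s)/L=\sqrt\delta\to0$. In particular, $s\ge1/K$ for large $K$. The scene of Theorem 2 therefore satisfies

$$V\,\mathbb P(|f|^2>s)=o(1).$$

Average over the shift $\sigma$ as in Appendix D, and take a union bound over the channels. For some $\sigma$, the array has $|f|^2\le s$ on all $V$ channels with probability $1-o(1)$.

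On this event, $\Sigma\le\rho PVs=o(1)$. Given the array, the Kullback–Leibler divergence between the observations with and without the scene equals $\Sigma$. By Pinsker's inequality, their total variation distance is at most $\sqrt{\Sigma/2}=o(1)$. The joint laws of the array and the observations are thus $o(1)$ apart, which bounds the advantage of every detector. ∎
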